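# Nonemptiness and Weak Compactness of the Set of Weakly Efficient Solutions for Convex Vector Optimization in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Yang proved that a convex vector optimization problem in $R^n$ has a nonempty compact set of weakly efficient solutions if and only if each component problem has a nonempty compact optimal set, and if and only if each component is 0-coercive. We extend this theorem to Banach spaces, for finitely many lower semicontinuous convex objectives with a common domain. First, the version with weak compactness holds for all such problems on a closed convex set exactly when that set is weakly locally compact. Second, in every Banach space, all the objectives have weakly compact sublevel sets if and only if the weakly efficient set stays nonempty and weakly compact under a suitable class of convex perturbations. In $R^n$ this class can be taken to be trivial. Linear perturbations suffice if the space has the Radon–Nikodým property, or if the solution map is also required to be upper semicontinuous. We apply these results to inequality constraints and to weakly lower semicontinuous nonconvex objectives that are bounded below on bounded sets.

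*Key Words:* vector optimization; weakly efficient solution; weak compactness; coercivity; Radon–Nikodým property.

## 1. INTRODUCTION

Stability and penalty arguments in optimization often start from the assumption that the solution set is nonempty and compact, so it is useful to know what this assumption says about the data. For convex vector problems in $R^n$, Deng [5] answered this question for finite objectives. Huang and Yang [12, Theorem 2.1] treated extended-valued lower semicontinuous (l.s.c.) objectives and showed that the following are equivalent:

- the weakly efficient set is nonempty and compact;
- every component has a nonempty compact optimal set;
- every component is 0-coercive.

Cone constraints, other ordering cones and set-valued objectives were later treated in finite-dimensional decision spaces [10, 13, 14]. Deng [6] passed to reflexive spaces under an additional weak compactness assumption on the data. Related infinite-dimensional results are in [9, 11].

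In this paper, we determine the feasible sets on which the theorem of [12] survives unchanged. We then prove a form of it that holds in every Banach space, with no compactness or growth assumption on the data. The second result uses perturbations, and the first shows that some such modification is necessary.

For a single objective, the connection between perturbed solvability and weak compactness is known. It is due to James [15], Orihuela and Ruiz Galán [20], Saint Raymond [21], Moors [17] and, for Mackey open sets of perturbations, Delbaen and Orihuela [4]. The difficulty with several objectives is that a weakly efficient point need not minimize any component. Indeed, solvability of all linear perturbations does not suffice (Example 3.1). We use the compactness of the solution set instead, and construct one perturbation whose weakly efficient set contains a whole minimizing sequence of a prescribed component.

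Throughout, $E$ is a real Banach space and $X\subset E$ is nonempty, closed and convex. We consider the problem $(VP)$

$$\min f(x)\quad\text{s.t. } x\in X,$$

where $f=(f_1,\dots,f_l):X\to R^l\cup\{+\infty\}$ is proper. As in [12], all the components have the same domain $D\ne\emptyset$. We set $f_i=+\infty$ outside $X$. A point $x\in D$ is *weakly efficient* if no $z\in D$ satisfies $f_i(z)<f_i(x)$ for all $i$. The set of these points is $WE$, and $S_i=\operatorname{argmin}f_i$. Our basic assumption is

$(H)$ each $f_i$ is convex and l.s.c.

Several lemmas need only the weaker assumption

$(H')$ each $f_i$ is weakly l.s.c. and bounded below on bounded sets.

The paper is organized as follows. Section 2 treats the unperturbed problem. Section 3 contains the characterization in arbitrary Banach spaces. Section 4 deals with inequality constraints, and Section 5 with nonconvex objectives. We end this section with the definitions and classical results that will be used.

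**DEFINITION 1.1.** A function is *inf-compact* if all its sublevel sets are weakly compact. A set is *weakly locally compact* if each of its points has a compact neighborhood in the relative weak topology.

For a proper l.s.c. convex function on a reflexive space, inf-compactness is the same as 0-coercivity.

**DEFINITION 1.2.** A *test set* is a set

$$V=V(F,W)=\{u\in E^*: u=0\text{ on }F,\ |u|\le1\text{ on }W\},$$

where $F\subset E$ is a finite-dimensional subspace and $W\subset E$ is nonempty and weakly compact. A *$V$-perturbation* is a vector $p=(p_1,\dots,p_l)$ of continuous convex functions on $E$ whose subgradients all lie in $V$. It is *linear* if every $p_i$ belongs to $V$.

We write $WE(p)$ for the weakly efficient set of $f+p$. For $u\in E^*$ we put $WE[u]=WE(u,\dots,u)$ and $S_i[u]=\operatorname{argmin}(f_i+u)$.

A test set is convex and symmetric, and it contains a ball about $0$ in the annihilator $F^\perp$. Moreover, $\frac12V$ is again a test set. The test sets with $F=\{0\}$ form a base of Mackey neighborhoods of $0$. If $E=R^n$, we may take $F=E$. Then $V=\{0\}$, and all $V$-perturbations are constant.

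We use the following results.

- *James [15].* A bounded closed convex subset of $E$ on which every $u\in E^*$ attains its supremum is weakly compact.
- *Ekeland [7].* If $h$ is proper, l.s.c. and bounded below, and $\delta>0$, then some point $x$ minimizes $h+\delta\|\cdot-x\|$.
- *Collier [3].* If $E$ has the Radon–Nikodým property (RNP), then a weak* l.s.c. convex function on $E^*$ is Fréchet differentiable on a dense $G_\delta$ subset of any open set on which it is finite and continuous.
- *Krein and Eberlein–Šmulian (see [8]).* If $A$ is relatively weakly compact, then its closed absolutely convex hull is weakly compact, and each point of its weak closure is the weak limit of a sequence in $A$.

## 2. CHARACTERIZATION OF SOLUTION SETS WITHOUT PERTURBATIONS

Put $\psi=\max_if_i$ and, for $z\in D$,

$$\psi_z(x)=\max_i\,(f_i(x)-f_i(z)).$$

The difference $\psi_z-\psi$ is bounded on $D$. The first lemma collects standard facts.

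**LEMMA 2.1.** *Let each $f_i$ be weakly l.s.c., and let $z\in D$.*

(a) *The set $WE$ is weakly closed, contains every $S_i$, and is contained in $\bigcup_i\{f_i\le f_i(z)\}$.*

(b) *If $z\in WE$, then $z$ minimizes $\psi_z$.*

(c) *Every minimizer $x$ of $\psi_z$ belongs to $WE$ and satisfies $f_i(x)\le f_i(z)$ for all $i$.*

*Proof.* The complement of $WE$ is the weakly open set $\bigcup_{y\in D}\bigcap_i\{f_i>f_i(y)\}$. This gives (a). If $z\in WE$, then $\psi_z\ge0=\psi_z(z)$, which gives (b). For (c), a point that is strictly better than $x$ in every component has a smaller value of $\psi_z$. Moreover, $\psi_z(x)\le\psi_z(z)=0$. ∎

The next lemma uses the classical argument that a noncompact, locally compact, closed convex set contains a half-line (cf. Klee [16]).

**LEMMA 2.2.** *Let $h$ be proper, l.s.c. and convex, with a nonempty bounded set of minimizers. If $C=\{h\le r\}$ is weakly locally compact, then it is weakly compact.*

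*Proof.* We may assume that $C\neq\emptyset$ and that $0$ minimizes $h$. There is a seminorm $\nu=\max_{j\le s}|u_j|$, with $u_j\in E^*$, such that $C_0=C\cap\{\nu\le1\}$ is weakly compact. If $\nu\le n$ on $C$ for some $n\ge1$, then $C\subset nC_0$, and we are done.

Otherwise the sets $\{x:nx\in C,\ \nu(x)=1\}$, $n\geq1$, are nonempty, decreasing, weakly closed subsets of $C_0$. They have a common point $d\ne0$. The convex function $t\mapsto h(td)$ is bounded above on $[0,\infty)$, so it is nonincreasing. Hence the whole half-line consists of minimizers, a contradiction. ∎

We consider three properties of $(VP)$:

(W) $WE$ is nonempty and weakly compact.

(S) Every $S_i$ is nonempty and weakly compact.

(C) Every $f_i$ is inf-compact.

**THEOREM 2.1.** (a) *Let $(H)$ hold. If $X$ is weakly locally compact, or more generally if all sublevel sets of the $f_i$ are, then* (W), (S) *and* (C) *are equivalent.*

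(b) *If $X$ is not weakly locally compact, then there are two problems on $X$ with $l=2$ that satisfy $(H)$ and have the following properties. In the first, $WE$ is a singleton and $S_2=\emptyset$. In the second, $S_1$ and $S_2$ are singletons and $WE$ is not weakly compact.*

*Proof.* (a) Property (C) implies (S), and it implies (W) by Lemma 2.1(a). Lemma 2.2 shows that (S) implies (C).

Assume (W), and take $x_0\in WE$. By Lemma 2.1, the minimizers of $\psi_{x_0}$ form a nonempty bounded set. Each sublevel set of $\psi_{x_0}$ is a weakly closed subset of a sublevel set of $f_1$. By Lemma 2.2, $\psi_{x_0}$ is inf-compact, and hence so is every $\psi_z$. Lemma 2.1(c) now gives $\inf_{WE}f_i=\inf f_i$. Since $WE$ is weakly compact, $S_i$ is a nonempty weakly closed subset of $WE$. Thus (S) holds.

(b) After a translation, $0\in X$ has no weakly compact neighborhood in $X$. Put $A=\{x\in X:\|x\|\le1\}$. In each of two cases, we construct the first problem together with a continuous norm $q$ on $E$ such that

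$$X\cap\{q\le r\}\text{ is not weakly compact for any }r>0.\tag{1}$$

*Case 1: $A$ is not weakly compact.* Since $tA\subset X$ for $0<t\le1$, the norm $q=\|\cdot\|$ satisfies (1). By James's theorem, some $y\in E^*$ does not attain its supremum on $A$. On the domain $A$, let $f_1$ be the Minkowski gauge of $A$ and let $f_2=-y$. Then $S_1=\{0\}$ and $S_2=\emptyset$.

Let $x\in A\setminus\{0\}$ and $t=f_1(x)\in(0,1]$. Then $x/t\in A$, so there is $a\in A$ with $y(a)>y(x)/t$. For $s<t$ close to $t$, we have $f_1(sa)\le s<f_1(x)$ and $f_2(sa)<f_2(x)$. Hence $WE=\{0\}$.

*Case 2: $A$ is weakly compact.* Then every bounded subset of $X$ is relatively weakly compact. Therefore every weak neighborhood of $0$ meets $X$ in an unbounded set. By convexity, $0$ lies in the weak closure of $X\cap\{\|x\|=k\}$ for each integer $k\ge1$. So this set contains a weakly null sequence $(x_{k,n})_n$.

Let $E_0$ be the closed linear span of all the $x_{k,n}$. It is separable, so there are functionals $u_j$ in the unit ball of $E^*$ that separate its points. Define the continuous norm

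$$q(x)=\operatorname{dist}(x,E_0)+\sum_{j\ge1}2^{-j}|u_j(x)|.$$

For each $k$ we have $q(x_{k,n})\to0$ as $n\to\infty$. Thus there are $z_k\in X$ with $\|z_k\|=k$ and $q(z_k)\to0$, which proves (1).

By the uniform boundedness principle, $\sup_ky(z_k)=+\infty$ for some $y\in E^*$. Take $f=(q,-y)$ on $X$. Every $x\ne0$ is strictly dominated by some $z_k$. Hence $WE=\{0\}$ and $S_2=\emptyset$.

We now construct the second problem in both cases. Choose $b\in X\setminus\{0\}$ and put $\gamma=q(b)$. By the Hahn–Banach theorem, there is $v\in E^*$ with $|v|\le q$ and $v(b)=\gamma$. On $X$, define

$$f_1(x)=\max\{v(x),\tfrac12q(x)\},\qquad f_2(x)=\max\{\gamma-v(x),\tfrac12q(x-b)\}.$$

Then $S_1=\{0\}$, $S_2=\{b\}$ and $f_1+f_2\ge\gamma$. Let $x=(b+z)/2$, where $z\in X$ and $q(z)\le\gamma/3$. We have

$$\gamma/3\le v(x)\le2\gamma/3,\qquad \tfrac12q(x)\le\gamma/3,\qquad\tfrac12q(x-b)\le\gamma/3.$$

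Hence $f_1(x)+f_2(x)=\gamma$, and $x\in WE$. By (1), these points form a weakly closed set that is not weakly compact. So $WE$ is not weakly compact. ∎

*Remark 2.1.* Part (a) follows the pattern of [6, 12]. The main new point is (b): each implication between (W) and (S) characterizes the weak local compactness of $X$.

## 3. CHARACTERIZATION OF SOLUTION SETS IN ARBITRARY BANACH SPACES

For a weakly compact absolutely convex set $K$, let $\|x\|_K=\inf\{t>0:x\in tK\}\in[0,+\infty]$. We say that a proper function $h$ has *property* (G) if, for some such $K$ and some $c\in R$,

$$h(x)\ge\|x\|_K-c\quad\text{for all }x\in E.$$

A weakly l.s.c. function with (G) is inf-compact. The converse holds for convex functions. To see this, let $x_0$ minimize $h$, and let $C=\{h\le h(x_0)+1\}$. If $r=h(x)-h(x_0)<\infty$, then $x_0+(x-x_0)/(1+r)\in C$. Hence $\|x\|_K\le2+r$, where $K$ is the closed absolutely convex hull of $\{x_0\}\cup(C-x_0)$.

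**LEMMA 3.1.** *Let $V=V(F,W)$. Let $h$ be proper and l.s.c., with $h+u$ bounded below for each $u\in V$. Suppose that either $F=\{0\}$, or $h$ is convex and has a nonempty bounded set of minimizers. Then $h\ge\varepsilon\|\cdot\|-c$ for some $\varepsilon>0$ and $c\in R$.*

*Proof.* The closed sets $\{u\in F^\perp:h+u\ge-n\}$, $n\geq1$, cover $V$. By Baire's theorem, one of them contains a closed ball of $F^\perp$ with some center $u_0\in V$ and radius $\eta>0$. Since $h-u_0$ is bounded below, the identity

$$h+\tfrac12v=\tfrac12(h+u_0+v)+\tfrac12(h-u_0)$$

gives a lower bound for $h+v/2$ that is uniform over $v\in F^\perp$ with $\|v\|\le\eta$. Therefore

$$h\ge\tfrac\eta2\operatorname{dist}(\cdot,F)-c.\tag{2}$$

This settles the case $F=\{0\}$.

In the other case, let $x_0$ minimize $h$, and put $L=\{h\le h(x_0)+1\}$. Suppose that $x_k\in L$ and $\|x_k\|\to\infty$. By (2), the unit vectors $d_k=(x_k-x_0)/\|x_k-x_0\|$ approach $F$. A subsequence therefore converges in norm to a unit vector $d$. For $t>0$ and large $k$, convexity gives

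$$h(x_0+td_k)\le h(x_0)+t/\|x_k-x_0\|.$$

Thus $x_0+td$ minimizes $h$ for all $t>0$, which is impossible.

Hence $L$ lies in an open ball about $x_0$ of some radius $\rho$. By convexity, $h(x)\ge h(x_0)-1+\|x-x_0\|/\rho$ for all $x$. ∎

For $F=\{0\}$, the next lemma is essentially the theorem of Delbaen and Orihuela [4]. We include a proof that also covers $F\neq\{0\}$. The division by $h$, and the enlargement by a weakly compact set, follow Moors [17, 18].

**LEMMA 3.2.** *Let $V=V(F,W)$, and let $h$ be proper with $h\ge\varepsilon\|\cdot\|-c$, where $\varepsilon>0$. If $h+u$ attains its minimum for every $u\in V$, then $h$ has property* (G).

*Proof.* We may assume that $h\ge1+\varepsilon\|\cdot\|$ and $W=-W$. The set $B=\{x/h(x):x\in\operatorname{dom}h\}$ is bounded. We claim that every $y\in F^\perp$ attains its supremum on $B\cup2W$.

Put $\rho=\sup_By$ and $\sigma=\max_Wy\ge0$. If $\rho\le2\sigma$, the claim is clear. Otherwise $u=y/\rho$ satisfies $2u\in V$ and $h-u\ge0$. Choose $x_k\in\operatorname{dom}h$ with $u(x_k)/h(x_k)\to1$. Since

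$$h(x_k)\left(1-2\,\frac{u(x_k)}{h(x_k)}\right)=(h-2u)(x_k)$$

is bounded below, the sequence $h(x_k)$ is bounded. Hence $\inf(h-u)=0$. This infimum is attained at some point $x$, and then $y(x/h(x))=\rho$. The claim follows.

Apply James's theorem in $E/F$, whose dual is $F^\perp$, to the closed convex hull of the image of $B\cup2W$. It shows that the image of $B$ is relatively weakly compact. Since $B$ is bounded and $F$ is finite-dimensional, hence complemented, $B$ is relatively weakly compact in $E$. Its closed absolutely convex hull $K$ satisfies $\|\cdot\|_K\le h$. ∎

We next make countably many functions attain their minima at once. Part (a) below is an iteration in the spirit of Borwein and Preiss [1]. Part (b) is a form of Stegall's principle [22], and part (c) is the Brøndsted–Rockafellar argument [2].

**LEMMA 3.3.** *Let $F\subset E$ be a finite-dimensional subspace and let $0<\delta<\varepsilon$. Let $h_k$, $k\geq1$, be proper l.s.c. functions with $h_k\ge\varepsilon\|\cdot\|-c_k$.*

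(a) *There is a convex function $q:E\to R$ with $|q(x)-q(z)|\le\delta\operatorname{dist}(x-z,F)$ such that every $h_k+q$ attains its minimum.*

(b) *If $E$ has the RNP, then $q$ can be chosen linear.*

(c) *If $h_k$ is convex, then $h_k+v$ attains its minimum for some $v\in F^\perp$ of arbitrarily small norm.*

*Proof.* On $E/F$, define $\tilde h_k(x+F)=\min_{z\in F}h_k(x+z)$. The growth bound and the compactness of balls in $F$ show that this minimum is attained and that $\tilde h_k$ is l.s.c. The growth bound and convexity pass from $h_k$ to $\tilde h_k$. The RNP passes to $E/F$, which is isomorphic to a closed subspace of $E$. We may therefore assume that $F=\{0\}$.

(a) Put $\delta_k=4^{-k}\delta$ and $q_0=0$. Suppose that a $\delta$-Lipschitz function $q_{k-1}$ has been constructed. Ekeland's principle gives a point $x_k$ that minimizes $h_k+q_{k-1}+\frac12\delta_k\|\cdot-x_k\|$. Set

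$$q_k=q_{k-1}+\delta_k(\|\cdot-x_k\|-\|x_k\|).$$

These functions are convex and $\delta$-Lipschitz, and they converge pointwise to a function $q$ with the same properties. The function $q-q_k$ is $(\delta_k/3)$-Lipschitz. Hence

$$(h_k+q)(x)-(h_k+q)(x_k)\ge\left(-\tfrac12+1-\tfrac13\right)\delta_k\|x-x_k\|\ge0.$$

(b) Each conjugate $h_k^*$ is finite and bounded above on the open $\varepsilon$-ball of $E^*$, so it is continuous there. By the theorems of Collier and Baire, all the $h_k^*$ are Fréchet differentiable at one point $v$ with $\|v\|<\delta$.

Fix $k$, and let $\xi\in E^{**}$ be the derivative of $h_k^*$ at $v$. Let $(x_n)$ be a minimizing sequence for $h_k-v$, with errors $\eta_n\to0$. For all $w\in E^*$,

$$w(x_n)\le h_k^*(v+w)-h_k^*(v)+\eta_n.$$

Taking the supremum over $\|w\|=t$ gives $\|x_n-\xi\|\le o(t)/t+\eta_n/t$. Thus $(x_n)$ converges in norm, and its limit minimizes $h_k-v$. Take $q=-v$.

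(c) For any $\eta>0$, some $x$ minimizes $h_k+\eta\|\cdot-x\|$. By the subdifferential sum rule, $0\in\partial h_k(x)+v$ for some $v$ with $\|v\|\le\eta$. ∎

**LEMMA 3.4.** *Let each $f_i$ be weakly l.s.c. and have property* (G). *Then there are a test set $V$ with $F=\{0\}$ and a weakly compact set $Q$ such that the following hold.*

(a) *For each $V$-perturbation $p$, every $f_i+p_i$ is inf-compact, and $WE(p)$ is a nonempty weakly compact subset of $Q$.*

(b) *The map $u\mapsto WE[u]$ is norm-to-weak upper semicontinuous on $V$.*

*Proof.* Choose $K$ and $c$ in (G) that serve all the $f_i$, and let $V=V(\{0\},2K)$. We may normalize $p_i(0)=0$. The subgradient inequalities at $0$ and at $x$ give $|p_i(x)|\le\frac12\|x\|_K$. Hence

$$f_i+p_i\ge\tfrac12\|\cdot\|_K-c,$$

so $f_i+p_i$ is inf-compact. Fix $z\in D$. By Lemma 2.1(a), $WE(p)$ is nonempty, weakly closed and contained in

$$Q=\bigl(2\psi(z)+2c+\|z\|_K+1\bigr)K.$$

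This proves (a).

For each $y\in D$, the function $(u,x)\mapsto(f_i+u)(x)-(f_i+u)(y)$ is l.s.c. on $V\times Q$ for the product of the norm and weak topologies. Hence the graph of $u\mapsto WE[u]$ is closed in $V\times Q$. Since $Q$ is weakly compact, (b) follows. ∎

The following lemma is the main step.

**LEMMA 3.5.** *Let $V=V(F,W)$. Assume either $(H)$, or $(H')$ together with $F=\{0\}$. Suppose that $WE[u]$ is nonempty and weakly compact for each $u\in V$, and that one of the following holds:*

(a) *$WE(p)$ is weakly compact for every $V$-perturbation $p$;*

(b) *$E$ has the RNP, and $WE(p)$ is weakly compact for every linear $V$-perturbation $p$;*

(c) *$(H)$ holds, and $u\mapsto WE[u]$ is norm-to-weak upper semicontinuous on $V$;*

(d) *$E$ is reflexive.*

*Then $S_i[u]$ is nonempty and bounded for all $i$ and all $u\in\frac12V$.*

*Proof.* Let $u\in V$ and $z\in WE[u]$. By Lemma 2.1(b), applied to the perturbed problem, $z$ minimizes $\psi_z+u$. Hence $\psi+u$ is bounded below for every $u\in V$.

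For $x_0\in WE$, the minimizers of $\psi_{x_0}$ form a nonempty subset of the bounded set $WE$. Lemma 3.1, applied to $\psi_{x_0}$, gives $\psi\ge2\varepsilon\|\cdot\|-c$ for some $\varepsilon>0$.

Fix $i$ and $u\in\frac12V$. Since $\psi+u=\frac12\psi+\frac12(\psi+2u)$, there is a constant $c_u$ with

$$\psi+u\ge\varepsilon\|\cdot\|-c_u.\tag{3}$$

Choose $z_k\in D$ such that

$$r_k=(f_i+u)(z_k)\to\mu=\inf(f_i+u)\in[-\infty,\infty).$$

It suffices to find a sequence $(x_k)$ in a weakly compact set such that

$$\limsup_k\,(f_i+u)(x_k)\le\mu.\tag{4}$$

Indeed, every weak cluster point of such a sequence belongs to $S_i[u]$, and $S_i[u]\subset WE[u]$ is bounded. Choose $\delta\in(0,\varepsilon)$ so that the closed $\delta$-ball of $F^\perp$ lies in $\frac12V$.

*Cases* (a) *and* (b). If $l=1$, then $S_1[u]=WE[u]$ and there is nothing to prove. Let $l\ge2$, and define

$$h_k(x)=\begin{cases}\max_{j\ne i}f_j(x)+u(x),&\text{if }(f_i+u)(x)\le r_k,\\+\infty,&\text{otherwise.}\end{cases}$$

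This function is l.s.c. and is finite at $z_k$. If $x\in\operatorname{dom}h_k$ and $\varepsilon\|x\|-c_u>r_k$, then (3) forces $h_k(x)=(\psi+u)(x)$. The remaining points of $\operatorname{dom}h_k$ form a bounded set, on which $h_k$ is bounded below. Hence $h_k\ge\varepsilon\|\cdot\|-c_k$ for suitable constants $c_k$.

Take $q$ from Lemma 3.3, linear in case (b), and let $x_k$ minimize $h_k+q$. Put

$$p_i=u,\qquad p_j=u+q\quad(j\ne i).$$

The subgradients of $q$ lie in the closed $\delta$-ball of $F^\perp$, so $p$ is a $V$-perturbation. It does not depend on $k$.

A point that is strictly better than $x_k$ in every component of $f+p$ would lie in $\operatorname{dom}h_k$ and would have a smaller value of $h_k+q$. Thus every $x_k$ belongs to the weakly compact set $WE(p)$. Since $(f_i+u)(x_k)\le r_k$, we obtain (4).

*Case* (c). By (3) and Lemma 3.3(c), there are $v_k\in F^\perp$ such that $\|v_k\|\le\delta$, $\|v_k\|(1+\|z_k\|)\to0$, and $\psi_{z_k}+u+v_k$ has a minimizer $x_k$. Lemma 2.1(c) gives $x_k\in WE[u+v_k]$ and

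$$(f_i+u)(x_k)\le r_k+\|v_k\|(\|z_k\|+\|x_k\|).\tag{5}$$

The set $\{u\}\cup\{u+v_k:k\ge1\}\subset V$ is norm compact. Its image under an upper semicontinuous map with weakly compact values is weakly compact. In particular, $(x_k)$ is bounded, and (5) gives (4).

*Case* (d). By (3) and reflexivity, $\psi_{z_k}+u$ has a minimizer $x_k$. Then $x_k\in WE[u]$ and $(f_i+u)(x_k)\le r_k$, which gives (4). ∎

**THEOREM 3.1.** *Let $E$ be any Banach space, and let $(H)$ hold. The following are equivalent.*

(i) *Every $f_i$ is inf-compact.*

(ii) *For some test set $V$, the set $S_i[u]$ is nonempty and bounded for all $i$ and all $u\in V$.*

(iii) *For some test set $V$, the set $WE(p)$ is nonempty and weakly compact for every $V$-perturbation $p$.*

(iv) *For some test set $V$, the map $u\mapsto WE[u]$ has nonempty weakly compact values and is norm-to-weak upper semicontinuous on $V$.*

*If $E$ has the RNP, they are also equivalent to:*

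(v) *For some test set $V$, the set $WE(p)$ is nonempty and weakly compact for every linear $V$-perturbation $p$.*

*If $E$ is reflexive, they are also equivalent to:*

(vi) *For some test set $V$, the set $WE[u]$ is nonempty and bounded for every $u\in V$.*

*When they hold, $V$ can be chosen with $F=\{0\}$ so that all the sets $WE(p)$ lie in one weakly compact set.*

*Proof.* Under (i), each $f_i$ has property (G). Lemma 3.4 then gives (ii)–(vi) and the last assertion.

Under the stated assumptions on $E$, each of (iii)–(vi) implies (ii) by Lemma 3.5. For (vi), note that $WE[u]$ is weakly closed, and hence weakly compact.

Finally, under (ii), Lemmas 3.1 and 3.2 show that each $f_i$ has property (G). This gives (i). ∎

*Remark 3.1.* For $E=R^n$, take $F=E$. Conditions (ii) and (iii) with this choice are the two solution set conditions of [12, Theorem 2.1]. Since every test set contains $0$, Theorem 3.1 contains that theorem.

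*Remark 3.2.* Test sets cannot be replaced by norm balls in any nonreflexive space. If every $f_i$ is the norm, then $WE(p)=\{0\}$ whenever the $p_i$ have Lipschitz constants less than $1$, but (i) fails.

Nor can $F$ be allowed to be an infinite-dimensional closed subspace. The perturbations would be constant on $F$, and Theorem 2.1(b) with $X=F$ would give a counterexample.

The next example shows that weak compactness cannot be weakened to boundedness in (v).

**EXAMPLE 3.1.** Let $E=\ell_1$, which has the RNP, and let $X=\{x\ge0:\sum_jx_j=1\}$. Define recursively $s_n=\sum_{k<n}w_k$ and $w_n=2^n(2s_n+n)$. On $X$, put

$$f_1=0,\qquad f_2(x)=\sum_{n\ge1}w_n\Bigl(\sum_{j>n}x_j-\sum_{j<n}2^{-j}x_j\Bigr)_+.$$

At each point of $X$ only finitely many terms are nonzero, so $(H)$ holds with $D=X$. Condition (i) fails, because $X$ is not weakly compact. We show that the bounded set $WE(a,b)$ is nonempty for all $a,b\in\ell_\infty$.

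If $\inf_ja_j$ is attained, this is clear. Otherwise put $d_j=a_j-\inf_ka_k>0$. There are infinitely many $n$ such that

$$d_j\ge(1+2^{2-j})d_n\quad\text{for all }j<n.\tag{6}$$

Indeed, suppose that (6) fails for all $n>N$. Descending through the indices then gives

$$d_n\ge\min_{j\le N}d_j\Big/\prod_{j\geq1}(1+2^{2-j})\quad\text{for all }n,$$

which contradicts $\inf_nd_n=0$.

Choose $n\ge2\|b\|$ satisfying (6), and let $e_n$ be the $n$th unit vector. We have $f_2(e_n)=s_n$. For $k<n$, the $k$th bracket in $f_2(x)$ is at least $1-2\sum_{j<n}x_j$. Hence

$$f_2(x)-f_2(e_n)\ge w_n\sum_{j>n}x_j-\sum_{j<n}(2^{-j}w_n+2s_n)x_j.$$

For $G=f_2+b+\dfrac{w_n}{2d_n}a$, it follows from (6) that

$$G(x)-G(e_n)\ge\sum_{j>n}\bigl(\tfrac12w_n-2\|b\|\bigr)x_j+\sum_{j<n}\bigl(2^{-j}w_n-2s_n-2\|b\|\bigr)x_j\ge0.$$

Thus $e_n$ minimizes a positive combination of the perturbed objectives, and $e_n\in WE(a,b)$.

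## 4. CHARACTERIZATION OF SOLUTION SETS UNDER INEQUALITY CONSTRAINTS

Let $(H)$ hold, and let $g_1,\dots,g_m$ be proper l.s.c. convex functions on $E$. Consider the problem $(CVP)$

$$\min f(x)\quad\text{s.t. } x\in X,\quad g_j(x)\le0,\quad j=1,\dots,m.$$

Assume that some $x_0\in D$ is feasible. Let $f^0$ equal $f$ on the feasible set and $+\infty$ elsewhere. Then $f^0$ satisfies $(H)$. Put $h_i=\max\{f_i,g_1,\dots,g_m\}$. The following result extends [12, Theorem 3.1].

**THEOREM 4.1.** (a) *If $X$ is weakly locally compact, then the weakly efficient set of $(CVP)$ is nonempty and weakly compact if and only if every $h_i$ is inf-compact.*

(b) *If $g_j(x_0)<0$ for all $j$, then the equivalent conditions of Theorem 3.1 hold for $f^0$ if and only if every $h_i$ is inf-compact.*

*Proof.* By Theorems 2.1 and 3.1, it suffices to show in each case that $f_i^0$ is inf-compact if and only if $h_i$ is.

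"Sufficiency." The weakly closed set $\{f_i^0\le r\}$ is contained in $\{h_i\le\max(r,0)\}$.

"Necessity." In case (a), consider

$$k_i=\max\{0,\ f_i-f_i(x_0),\ g_1,\dots,g_m\}.$$

Its set of minimizers is $\{f_i^0\le f_i(x_0)\}$, which is nonempty and bounded. By Lemma 2.2, $k_i$ is inf-compact. Every sublevel set of $h_i$ lies in a sublevel set of $k_i$.

In case (b), let $r\ge0$. Choose $t\in(0,1)$ such that $(1-t)g_j(x_0)+tr\le0$ for all $j$. Then

$$(1-t)x_0+t\{h_i\le r\}\subset\{f_i^0\le(1-t)f_i(x_0)+tr\},$$

so $\{h_i\le r\}$ is weakly compact. ∎

*Remark 4.1.* Strict feasibility cannot be omitted from (b). Take $X=\ell_2$, $f=0$ and $g_1(x)=\sum_nx_n^2/n^2$. The feasible set is $\{0\}$, but $h_i=g_1$ is not inf-compact.

## 5. APPLICATION: NONCONVEX OBJECTIVES

Convexity can be dropped from the equivalence of (i), (ii), (iii) and (v), provided that $F=\{0\}$ and inf-compactness is replaced by property (G). In this section $X$ need not be convex. Sufficient conditions for stability under linear perturbations in $R^n$ are studied in [19].

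**THEOREM 5.1.** *Let $E$ be any Banach space, and let $(H')$ hold. The following are equivalent.*

(i) *Every $f_i$ has property* (G).

(ii) *For some test set $V$ with $F=\{0\}$, the set $S_i[u]$ is nonempty for all $i$ and all $u\in V$.*

(iii) *For some test set $V$ with $F=\{0\}$, the set $WE(p)$ is nonempty and weakly compact for every $V$-perturbation $p$.*

*If $E$ has the RNP, it suffices in* (iii) *to consider linear $V$-perturbations.*

*Proof.* Lemma 3.4 shows that (i) implies (iii). Cases (a) and (b) of Lemma 3.5 show that (iii), and its linear version under the RNP, imply (ii). Lemmas 3.1 and 3.2 show that (ii) implies (i). ∎

*Remark 5.1.* In a reflexive space, (G) means that $f_i\ge\varepsilon\|\cdot\|-c$ for some $\varepsilon>0$ and $c\in R$. The restriction $F=\{0\}$ is needed even on the real line. For $f_i(x)=\min\{|x|,1\}$ we have $WE=\{0\}$, but (G) fails.

## 6. CONCLUSIONS

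With weak compactness in place of compactness, the characterization of Huang and Yang holds for all convex problems on a closed convex set exactly when that set is weakly locally compact. In an arbitrary Banach space it holds for solution sets that remain nonempty and weakly compact under the perturbations of Definition 1.2, and this form contains the original theorem.

One question is left open. For $l\ge2$ and spaces without the RNP, we have not determined whether condition (v) of Theorem 3.1 alone implies (i). In such spaces our proof needs either a small additional convex perturbation, as in (iii), or upper semicontinuity, as in (iv).
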